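# Estimating Directional Distances When Prices Are Observed: Minimax Rates and a Weibull Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data envelopment analysis (DEA) estimates a directional distance from quantities alone, with an error of order $n^{-2/(r+1)}$ when there are $n$ firms and $r$ inputs and outputs. We determine how much observed prices add. We assume a convex technology whose frontier has a Lipschitz gradient, a positive Lipschitz density for the positions of firms along the frontier, inefficiency that falls below $t$ with probability of order $t$, and a known direction that moves only priced goods. Suppose that prices equal the marginal rates of transformation at each firm's projection on the frontier. Then the minimax error for an individual firm is of order $n^{-2/r}$ with one relative price, $n^{-2/(r-1)}(\log n)^{2/(r+1)}$ with two, and $n^{-2/(r-1)}$ with three or more. We also find the minimax rate under random and systematic price errors of known size. Errors that do not vanish with $n$ bring back the DEA rate. When all goods are priced without error, the revealed-preference bound is minimax, up to a constant, for every fixed configuration of firms. If also $r\ge3$, firms are sampled at random and the frontier has continuous, positive curvature, this bound has a Weibull limit at rate $n^{2/r}$. The limit gives asymptotically exact confidence intervals without resampling.

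**Keywords:** efficiency, directional distances, revealed preference, index numbers, minimax rates, first-passage percolation.

**JEL Classification:** C13, C14, C43, D24

## 1 Introduction

The directional distance function of Chambers et al. (1998) measures how far a firm could move in a given direction before it leaves the production set. Simar, Vanhems and Wilson (2011) give the asymptotic theory of its DEA estimator, building on Kneip et al. (1998, 2008). The error is of order $n^{-2/(r+1)}$, and inference relies on bootstrap methods that need a subsample size or bandwidths.

Much of the appeal of directional distances comes from their duality with profit and their link to index numbers, and both involve prices. Afriat (1972), Hanoch and Rothschild (1972), Varian (1984) and Banker and Maindiratta (1988) use prices to bound a technology. Chambers (2002) shows that Bennet–Bowley indicators are exact for quadratic directional distance functions, and Atkinson et al. (2018) use first-order conditions in a parametric model. To our knowledge, this literature does not say how accurately prices allow a non-parametric distance to be estimated, how many prices are needed, or whether the classical bounds use them well.

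This paper answers these questions under the regularity conditions of Section 3. Any number of goods, such as pollutants or quasi-fixed inputs, may be unpriced, provided that the direction does not move them. For firms that are allocatively efficient in the priced goods, the results are as follows.

| Relative prices observed | Order of the minimax error |
|---|---|
| none | $n^{-2/(r+1)}$ |
| one | $n^{-2/r}$ |
| two | $n^{-2/(r-1)}(\log n)^{2/(r+1)}$ |
| three or more | $n^{-2/(r-1)}$ |

Each of the first two relative prices removes one dimension. The third removes a logarithm, and further prices do not affect the rate. Theorem 4.1 extends the table to imperfect prices, with matching upper and lower bounds.

We also study the sharp revealed-preference bound when all prices are exact. Its error is governed by a first-passage percolation problem. For $r\ge3$ and a curved frontier, the error is of order $n^{-2/r}$, so the bound gains only one of the two available dimensions. On the other hand, it needs no tuning, it has a Weibull limit, and its rate is the best possible conditionally on the positions of the firms.

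The closest statistical work is Hall and Yatchew (2007). They show that in mean regression, data on derivatives reduce the dimension over which one must smooth. The frontier problem behaves differently: derivative data with a fixed noise level give no gain in rate, and the gain from exact data stops at two dimensions. Other borrowed ideas are credited where they are used.

Section 2 relates prices to directional distances, and Section 3 gives the model and two estimators. Section 4 contains the rates and the limit law, and Section 5 the confidence intervals. Section 6 concludes. The lower bounds are proved in the Appendix.

## 2 Directional Distances and Prices

Write a production plan as a netput vector $w\in\mathbb R^r$, with inputs entered negatively. For a production set $\Psi$ and a direction $d\in\mathbb R^r_+\setminus\{0\}$, the directional distance is
$$\delta(w)=\sup\{t\mid w+td\in\Psi\}.$$
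We wish to estimate $\delta_0=\delta(w_0)$ for a given firm $w_0$.

Put $k=r-1$. Prices are observed for $j+1$ goods, so there are $j$ relative prices, with $1\le j\le k$. We assume that $d$ vanishes on the other goods.

Following Simar et al. (2011), we represent the frontier as a graph. Let the columns of $V=(V_1,V_2)$ be an orthogonal basis of $d^\perp$. The $j$ columns of $V_1$ involve only priced goods, and those of $V_2$ only unpriced goods. Write
$$w=w_0+Vz+ud,\qquad z=(a,b)\in\mathbb R^j\times\mathbb R^{k-j},\qquad \phi(z)=\delta(w_0+Vz).$$
Then $\delta(w)=\phi(z)-u$ and $\delta_0=\phi(0)$. When $j=k$, the block $b$ is absent.

Firm $i$ has plan $W_i$, coordinates $Z_i=(A_i,B_i)$ and $U_i$, and inefficiency $\delta_i=\delta(W_i)$. Its price vector $\pi_i$ has zeros for the unpriced goods and is normalized by $\pi_i'd=1$. Put $G_i=-V_1'\pi_i$ and $g=\nabla_a\phi$. The data satisfy
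$$U_i=\phi(Z_i)-\delta_i,\qquad G_i=g(Z_i)+\epsilon_i, \tag{2.1}$$
where the second equation defines the price error $\epsilon_i$.

For concave, differentiable $\phi$, we have $\epsilon_i=0$ if and only if the projection $W_i+\delta_id$ maximizes profit at prices $\pi_i$ with the unpriced netputs held fixed. We then call the prices *exact*. The firm may still be technically inefficient.

If all goods are priced and the prices are exact, (2.1) gives
$$\pi_i'(W_l-W_i)=\delta_i-\delta_l-\Gamma(Z_i,Z_l), \tag{2.2}$$
where
$$\Gamma(z,y)=\phi(z)+\nabla\phi(z)'(y-z)-\phi(y)\ge0.$$
A comparison of two firms at one firm's prices thus reveals their relative efficiency, up to an error that is quadratic in their distance. Chaining many short comparisons reduces this error.

## 3 Non-parametric Estimation with Prices

### 3.1 The Model

Let $\mathcal B$ be the open unit ball of $\mathbb R^k$, let $v_k$ be its volume, and fix $L\ge1$. The radius is a normalization, since $V$ can be rescaled and distant firms discarded.

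**Assumption 3.1.** *$\Psi$ is closed and convex, and $\Psi-\mathbb R^r_+\subseteq\Psi$.*

**Assumption 3.2.** *On $\mathcal B$, the function $\phi$ is finite and has an $L$-Lipschitz gradient.*

**Assumption 3.3.** *The pairs $(W_i,\pi_i)$, $i=1,\dots,n$, are iid, with $W_i\in\Psi$ and $Z_i\in\mathcal B$.*

**Assumption 3.4.** *$Z_i$ has an $L$-Lipschitz density $f$ on $\mathcal B$, with $1/L\le f\le L$.*

**Assumption 3.5.** *$1-e^{-t/L}\le\Pr(\delta_i\le t\mid Z_i)\le Lt$ for all $t\ge0$.*

**Assumption 3.6.** *$|E(\epsilon_i\mid Z_i)|\le\beta$ and $\operatorname{tr}\operatorname{Var}(\epsilon_i\mid Z_i)\le\sigma^2$.*

Assumption 3.5 covers exponential and half-normal inefficiency, with a scale that may vary with $Z_i$ between positive bounds. In Assumption 3.6, $\beta$ bounds systematic misallocation and $\sigma$ measures random misallocation or noise in prices. The error $\epsilon_i$ may depend on $\delta_i$.

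Let $\mathcal P(\sigma,\beta)$ be the class of models satisfying these six assumptions. We let $\sigma$ and $\beta$ vary with $n$ in the range
$$0\le\sigma\le1,\qquad 0\le\beta\le n^{-1/(r+1)}. \tag{3.1}$$
At either upper limit, prices no longer improve the rate.

For the limit law, a local condition replaces Assumptions 3.4 and 3.5.

**Assumption 3.7.** *The function $\phi$ is twice continuously differentiable near $0$, and $H=-\nabla^2\phi(0)$ is positive definite. $Z_i$ has a density $f$ that is continuous and positive at $0$. As $z\to0$ and $t\downarrow0$, $\Pr(\delta_i\le t\mid Z_i=z)/t\to\lambda\in(0,\infty)$.*

### 3.2 The Chain Estimator

Suppose that all goods are priced and that prices are exact, including the prices $\pi_0$ of the firm $W_0=w_0$. Define
$$D_{il}=\max\sum_{t=0}^{m-1}\pi_{i_t}'(W_{i_{t+1}}-W_{i_t}),\qquad \widehat\delta_{\rm CH}=\max_{1\le l\le n}D_{0l}.$$
The first maximum is over all chains of firms $i=i_0,\dots,i_m=l$ with $m\ge0$. This is the chain construction of Rockafellar (1966). By (2.2), no cycle has positive value, so a shortest-path algorithm computes it.

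Let $T_i$ be the least value of $\sum_t\Gamma(Z_{i_t},Z_{i_{t+1}})$ over chains from firm $0$ to firm $i$. Summing (2.2) gives
$$\delta_0-D_{0i}=\delta_i+T_i,\qquad \delta_0-\widehat\delta_{\rm CH}=\min_{1\le i\le n}(\delta_i+T_i)\ge0. \tag{3.2}$$
Chains of length one already give a value at least as large as the variable-returns DEA estimate. Hence $\widehat\delta_{\rm CH}$ is never less accurate than DEA.

The bound $\delta_0\ge\max(\widehat\delta_{\rm CH},0)$, valid for $w_0\in\Psi$, is sharp under Assumption 3.1. Indeed, the numbers $\underline\delta_i=\max_{0\le l\le n}D_{il}\ge0$ satisfy $\underline\delta_i\ge\underline\delta_l+\pi_i'(W_l-W_i)$. So $W_i+\underline\delta_id$ maximizes profit at prices $\pi_i$ over the convex free-disposal hull of all these points. In that technology, firm $i$ has distance $\underline\delta_i$.

### 3.3 The Index Estimator

Now allow any $j$, and any $\sigma,\beta$ satisfying (3.1). Put $h=n^{-1/k}$, $s=\max(\sigma,h)$, and
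$$e_1(s)=s,\qquad e_2(s)=s^2\log(e/s^2),\qquad e_j(s)=s^2\quad(j\ge3).$$
Define
$$\tau=\max\left\{n^{-\frac2{r+1-j}},\ \left(\frac{e_j(s)}n\right)^{\frac2{r+1}},\ \left(\frac{\beta^j}n\right)^{\frac2{r+1+j}}\right\}, \tag{3.3}$$
$$\ell=\tfrac18\tau^{1/2},\qquad \rho=\tfrac18\left(n\tau^{1+(k-j)/2}\right)^{-1/j},\qquad \mathcal W=\{(a,b)\mid |a|\le\rho,\ |b|\le\ell\}.$$
The estimator uses prices to bring each firm to the same mix of priced goods as $w_0$. It then applies DEA to the unpriced goods.

*Step 1.* Among the first $n_1=\lfloor n/2\rfloor$ firms, let $\widehat g(y)$ be the value of $G_i$ at the $Z_i$ nearest to $y$. Let $\xi$ and $\zeta$ be independent and uniform on the unit balls of $\mathbb R^j$ and $\mathbb R^{k-j}$. For $z=(a,b)\in\mathcal W$, take the line integral of $\widehat g(\cdot,b+\ell\zeta)$ along the polygon
$$\ell\xi\ \to\ \rho\xi\ \to\ a+\rho\xi\ \to\ a+\ell\xi. \tag{3.4}$$
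Its average over $(\xi,\zeta)$, denoted $\widehat\Delta(z)$, estimates $\Delta(z)=\phi(a,b)-\phi(0,b)$.

*Step 2.* Using the firms with $i>n_1$ and $Z_i\in\mathcal W$, set
$$\widehat\delta_{\rm IN}=\max_\omega\Big\{\sum_i\omega_i\big(U_i-\widehat\Delta(Z_i)\big)\ \Big|\ \sum_i\omega_iB_i=0,\ \sum_i\omega_i=1,\ \omega\ge0\Big\}.$$
Put $\widehat\delta_{\rm IN}=0$ if this program is infeasible.

To interpret Step 1, let $j=k$ and take a segment between two firms on which one of the two is always the nearest. The integral of $\widehat g$ along it values the change in $z$ at their average prices, as the Bennet–Bowley indicator does. Step 1 averages many chained indices of this type.

Spreading paths to lower their energy is a standard device for electrical networks (Lyons and Peres, 2016). The gain from random nodes in numerical integration goes back to Bakhvalov (1959); see Leluc et al. (2025) for nearest-neighbor rules.

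## 4 Asymptotic Theory

Below, $c$ and $C$ are positive constants that depend only on $L$, $r$, $d$ and $V$. The symbol $\asymp$ denotes equality up to such constants. The lower bounds require $L\ge L_0$, where $L_0$ depends only on $r$.

### 4.1 Minimax Rates

**Theorem 4.1.** *Let $1\le j\le r-1$, $n\ge4$ and $L\ge L_0$. Let $\sigma,\beta$ satisfy (3.1), and let $\tau$ be given by (3.3).*

*(i) For $1\le K\le1/\tau$,*
$$\sup_{\mathcal P(\sigma,\beta)}\Pr\big(|\widehat\delta_{\rm IN}-\delta_0|>K\tau\big)\le C/K.$$

*(ii) Every estimator $\widetilde\delta$, even one that is also given $\nabla\phi(0)$, satisfies*
$$\sup_{\mathcal P(\sigma,\beta)}\Pr\big(|\widetilde\delta-\delta_0|\ge c\tau\big)\ge1/4.$$

Setting $\sigma=\beta=0$ gives the last three rows of the table in Section 1. The first row is the DEA rate, and part (ii) with $\sigma=1$ confirms that it cannot be improved. In general, prices improve on the DEA rate if and only if $\sigma\to0$ and $\beta=o(n^{-1/(r+1)})$.

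Part (ii) is proved in the Appendix. For part (i) we need two lemmas. Put
$$I=\int_\ell^{2\rho}t^{1-j}\,dt.$$

**Lemma 4.1.** *We have $h^2\le\tau$, $\ell\le\rho$ and $n\rho^j\ell^{k-j}\asymp1/\tau$. Moreover,*
$$\rho\le1/8,\qquad s^2\ell^{j-k}I/n\le C\tau^2,\qquad 8\beta\rho\le\tau. \tag{4.1}$$
*If the maximum in (3.3) is attained by its first, second or third term, the corresponding inequality in (4.1) also holds in reverse, up to a constant.*

*Proof.* Put $x=n\tau^{(k+2)/2}$. By (3.1) and (3.3), $h^2\le e_j(s)\le x\le1$. Hence $\tau\ge h^2$ and $\rho/\ell=x^{-1/j}\ge1$. The relation $n\rho^j\ell^{k-j}\asymp1/\tau$, and the first and third inequalities with their cases of equality, follow from the definition of $\rho$.

For the second inequality,
$$\frac{s^2\ell^{j-k}I}{n\tau^2}\asymp\frac{s^2}{x}\int_1^{2x^{-1/j}}t^{1-j}\,dt.$$
The right side decreases in $x$. It has order $s^2/x^2$, $s^2\log(e/x)/x$ or $s^2/x$ according as $j=1$, $j=2$ or $j\ge3$. Each of these is of order one at $x=e_j(s)$. For $j=2$, this uses $s^2\le e_2(s)\le2s$. ∎

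We also use Whitney's extension theorem in the following form (see Wells, 1973). Let $\psi$ and $\gamma$ be scalar and vector functions on a subset of $\mathbb R^k$ satisfying
$$|\psi(y)-\psi(z)-\gamma(z)'(y-z)|\le M|y-z|^2,\qquad |\gamma(y)-\gamma(z)|\le M|y-z|.$$
Then $\psi$ extends to $\mathbb R^k$ with a $CM$-Lipschitz gradient that extends $\gamma$.

**Lemma 4.2.** *Uniformly over $\mathcal P(\sigma,\beta)$ and $z\in\mathcal W$, $\ E\big(\widehat\Delta(z)-\Delta(z)\big)^2\le C\tau^2$.*

*Proof.* Averaging over the paths (3.4) gives $\widehat\Delta(z)=\int F(y)'\widehat g(y)\,dy$. Here $F$ is a non-random vector field supported in $\{|y|\le1/2\}$. The paths have length at most $3\rho$, so $\int|F|\le3\rho$.

The field is the product of the density of $b+\ell\zeta$ and a field in the first block $y_a$. The first leg of (3.4) contributes to the latter at most
$$\int_\ell^\rho\frac{|y_a|}{t}\,\frac{1\{|y_a|\le t\}}{v_jt^j}\,dt\le C\max(\ell,|y_a|)^{1-j}\,1\{|y_a|\le\rho\}.$$
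The last leg has the same bound, centered at $a$. The middle leg contributes at most $C\rho^{1-j}1\{|y_a|\le2\rho\}$. Squaring and integrating gives
$$\int|F|^2\le C\ell^{j-k}I. \tag{4.2}$$

The conditional means $E(\epsilon_i\mid Z_i)$ change $\widehat\Delta(z)$ by at most $3\beta\rho\le\tau$. We may therefore assume that they vanish.

*Bias.* The pointwise bias of $\widehat g$ can be of order $h$. We show that, up to $O(h^2)$, it is the gradient of a function of size $O(h^2)$.

Extend $\phi$ from $\mathcal B$ to $\mathbb R^k$ with a $C$-Lipschitz gradient. For $|y|\le1/2$, the displacement from $y$ to its nearest neighbor has density
$$f_y(v)=n_1f(y+v)\big[1-\Pr(|Z_1-y|\le|v|)\big]^{n_1-1}.$$
Compare it with the density $f_y^*(v)=n_1f(y)\exp\{-n_1f(y)v_k|v|^k\}$. For $|v|<1/2$, Assumption 3.4 gives $\Pr(|Z_1-y|\le|v|)=f(y)v_k|v|^k+O(|v|^{k+1})$, and this probability is at least $c|v|^k$. Hence
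$$|f_y(v)-f_y^*(v)|\le Cn\big(|v|+n|v|^{k+1}\big)e^{-cn|v|^k}.$$
Both first moments on $\{|v|\ge1/2\}$ are $O(e^{-cn})$. It follows that $\int|v|\,|f_y-f_y^*|\,dv\le Ch^2$.

Let $\eta$ have the symmetric density $\exp(-v_k|\cdot|^k)$, and put $h_y=(n_1f(y))^{-1/k}$. Then $h_y\eta$ has density $f_y^*$. Since $g$ is Lipschitz,
$$E\widehat g(y)=Eg(y+h_y\eta)+O(h^2).$$
Define $\widetilde\phi(y)=E\phi(y+h_y\eta)$. By symmetry, $\widetilde\phi=\phi+O(h^2)$. The map $y\mapsto h_y$ is $Ch$-Lipschitz, so almost everywhere
$$\nabla_a\widetilde\phi(y)=Eg(y+h_y\eta)+(\nabla_ah_y)\,E\big[\eta'\{\nabla\phi(y+h_y\eta)-\nabla\phi(y)\}\big]=E\widehat g(y)+O(h^2).$$
Integration along the paths now gives
$$E\widehat\Delta(z)=E\big[\widetilde\phi(a+\ell\xi,b+\ell\zeta)-\widetilde\phi(\ell\xi,b+\ell\zeta)\big]+O(h^2).$$
Because $\xi$ and $\zeta$ have mean zero, this equals $\Delta(z)+O(h^2+\ell^2)=\Delta(z)+O(\tau)$.

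*Variance.* Let $\widehat\Delta^-$ be computed without firm 1. Let $R(y)$ be the distance from $y$ to the nearest of $Z_2,\dots,Z_{n_1}$, and let $\epsilon^-(y)$ be that firm's price error. Then
$$|\widehat\Delta-\widehat\Delta^-|\le\int|F(y)|\,1\{R(y)\ge|y-Z_1|\}\big(2LR(y)+|\epsilon_1|+|\epsilon^-(y)|\big)\,dy.$$
We have $\Pr(R(y)\ge t)\le e^{-cnt^k}$. So, given $Z_1$, the factor multiplying $|F(y)|$ has $L^2$ norm at most $Cs\exp(-cn|y-Z_1|^k)$. The inequalities of Minkowski and Young give
$$E(\widehat\Delta-\widehat\Delta^-)^2\le Cs^2\big\||F|*e^{-cn|\cdot|^k}\big\|_2^2\le Cs^2n^{-2}\int|F|^2.$$
By the Efron–Stein inequality, $\operatorname{Var}\widehat\Delta\le n_1E(\widehat\Delta-\widehat\Delta^-)^2$. By (4.2) and (4.1), this is at most $C\tau^2$. ∎

*Proof of Theorem 4.1(i).* For a firm used in Step 2, put $\chi_i=\widehat\Delta(Z_i)-\Delta(Z_i)$. Then
$$U_i-\widehat\Delta(Z_i)=\phi(0,B_i)-\delta_i-\chi_i.$$
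Given $Z_i$, the variables $\delta_i$ and $\chi_i$ are independent. Also $n\Pr(Z_i\in\mathcal W)\asymp1/\tau$. By Assumption 3.5 and Lemma 4.2, the probability that some such firm has $|\chi_i|>\delta_i+K\tau$ is at most
$$nL\,E\big[1\{Z_i\in\mathcal W\}(|\chi_i|-K\tau)_+\big]\le\frac C\tau\cdot\frac{\tau^2}{K\tau}=\frac CK.$$
Moreover, except with probability $Ce^{-cK}$, each of the $2^{k-j}$ orthants for $b$ contains such a firm with $\delta_i\le K\tau$.

Exclude both exceptional events, and choose one of these firms from each orthant. The origin is a convex combination of their $B_i$, so the program is feasible. That combination gives
$$\widehat\delta_{\rm IN}\ge\phi(0)-L\ell^2/2-3K\tau.$$
Concavity of $\phi$ gives $\widehat\delta_{\rm IN}\le\phi(0)+K\tau$. Rescaling $K$ completes the proof. ∎

### 4.2 The Limit Distribution of the Chain Estimator

We use the shape theorem of Howard and Newman (1997). Take a unit-rate Poisson process in $\mathbb R^k$, $k\ge2$, and let $q_0$ be its point nearest to the origin. Let $\Lambda(y)$ be the infimum of the sum of squared step lengths over chains of Poisson points from $q_0$ to the Poisson point $y$. There is a constant $\mu_k\in(0,\infty)$ such that, almost surely,
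$$\Lambda(y)/|y|\to\mu_k\quad\text{as }|y|\to\infty. \tag{4.3}$$

The same limit holds for chains that start at the origin. In one direction, add a step from the origin to $q_0$. In the other, replace the first step $0\to q$ by $q_0\to q$, and use $|q-q_0|^2\le(1+\varepsilon)|q|^2+(1+\varepsilon^{-1})|q_0|^2$.

**Theorem 4.2.** *Let $r\ge3$ and suppose that all goods have exact prices. Under Assumptions 3.1–3.3 and 3.7, the points $n^{2/r}(\delta_0-D_{0i})$, $1\le i\le n$, converge in distribution to a Poisson process on $[0,\infty)$. Its mean number of points in $[0,t]$ is $\theta t^r$, where*
$$\theta=\frac{2^kv_k\,\lambda\,f(0)^2}{r\,\mu_k^k\,\det H}.$$
*In particular, for $t\ge0$,*
$$\Pr\big(n^{2/r}(\delta_0-\widehat\delta_{\rm CH})>t\big)\to\exp(-\theta t^r).$$

*Proof.* Put $t_n=n^{-2/r}$ and $N_n(t)=\#\{i\ge1\mid T_i\le t\}$. The change of variable $z\mapsto(H/2)^{1/2}z$ reduces the problem to the case where $H$ is twice the identity. It replaces $f(0)$ by $f_*=f(0)/\sqrt{\det(H/2)}$.

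We first show that, for each $t>0$,
$$t_nN_n(tt_n)\xrightarrow{p}v_k\mu_k^{-k}f_*^2t^k, \tag{4.4}$$
and that the firms counted in (4.4) lie within $o_p(1)$ of the origin.

Consider a homogeneous Poisson process whose intensity $\nu$ is proportional to $n$, and the chains from the origin whose squared steps sum to at most $tt_n$. Rescaling to unit intensity turns this budget into $tt_n\nu^{2/k}\to\infty$. By (4.3), these chains reach
$$(1+o_p(1))\,v_k\mu_k^{-k}\nu^2(tt_n)^k \tag{4.5}$$
points. They stay within $O_p(t_nn^{1/k})$ of the origin, which is $o_p(1)$ because $k\ge2$.

Fix $\varepsilon>0$. Choose a closed ball $\mathcal O$ about the origin on which $\Gamma(z,y)/|z-y|^2$ and $f/f_*$ both lie in $[1-\varepsilon,1+\varepsilon]$. By Poissonization and thinning, there are homogeneous Poisson processes $\mathcal Q^\pm$ with intensities $(1\pm\varepsilon)^2nf_*$ such that, with probability tending to one,
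$$\mathcal Q^-\cap\mathcal O\subseteq\{Z_1,\dots,Z_n\}\cap\mathcal O\subseteq\mathcal Q^+\cap\mathcal O.$$

With probability tending to one, all $\mathcal Q^-$-chains with budget $tt_n/(1+\varepsilon)$ stay in $\mathcal O$. They are then chains of firms with $\Gamma$-cost at most $tt_n$.

Conversely, take a chain of firms with $\Gamma$-cost at most $tt_n$. Since $\Gamma(z,\cdot)$ is convex, a step from $\frac12\mathcal O$ to the complement of $\mathcal O$ costs at least a fixed positive amount. For large $n$, the chain therefore lies in $\mathcal O$ up to and including its first exit from $\frac12\mathcal O$. That part is a $\mathcal Q^+$-chain with budget $tt_n/(1-\varepsilon)$. With probability tending to one, no such chain leaves $\frac12\mathcal O$, so the whole chain is a $\mathcal Q^+$-chain with this budget.

Apply (4.5) to both processes, use $n^2t_n^{k+1}=1$, and let $\varepsilon\downarrow0$. This proves (4.4) and the localization.

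Given the $Z_i$, the $T_i$ are fixed and the variables $\delta_i+T_i$ are independent. By Assumption 3.7, their conditional probabilities of falling below $tt_n$ are uniformly $o_p(1)$. These probabilities sum to
$$(\lambda+o_p(1))\sum_i(tt_n-T_i)_+=(\lambda+o_p(1))\int_0^tt_nN_n(xt_n)\,dx\xrightarrow{p}\theta t^r,$$
by (4.4) and the monotonicity of $N_n$. The Poisson limit theorem for independent rare events, applied conditionally, and (3.2) complete the proof. ∎

The free-disposal hull estimator also has a Weibull limit, at rate $n^{1/r}$ (Park et al., 2000). The rate of the chain estimator is the square of that rate.

### 4.3 Optimality for a Given Configuration of Firms

Fix arbitrary points $z_1,\dots,z_n\in\mathcal B$ and put $z_0=0$. Let $\Lambda_i$ be the least sum of squared step lengths over chains of these points from $z_0$ to $z_i$. Define $t_*>0$ by
$$\sum_{i=1}^n(t_*-\Lambda_i)_+=1.$$
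Let $\mathcal P_z$ consist of the models in which $Z_i=z_i$, all goods have exact prices, the $\delta_i$ are independent, and Assumptions 3.1, 3.2 and 3.5 hold.

**Theorem 4.3.** *Let $r\ge2$ and $L\ge L_0$. For every $n$, every configuration and every $K\ge L/2$,*
$$\sup_{\mathcal P_z}\Pr\big(|\widehat\delta_{\rm CH}-\delta_0|>Kt_*\big)\le e^{-K/L}.$$
*Every estimator $\widetilde\delta$ satisfies $\sup_{\mathcal P_z}\Pr(|\widetilde\delta-\delta_0|\ge ct_*)\ge1/4$.*

*Proof.* Assumption 3.2 gives $T_i\le L\Lambda_i/2\le K\Lambda_i$. By (3.2) and Assumption 3.5, the first probability is at most
$$\prod_i\exp\{-K(t_*-\Lambda_i)_+/L\}=e^{-K/L}.$$
The lower bound is proved in the Appendix. ∎

Let $r\ge3$ and draw the configuration under Assumption 3.4. Then (4.4), applied with $\Gamma(z,y)=|z-y|^2$, shows that $n^{2/r}t_*$ tends in probability to a positive constant. The conditional minimax rate is thus $n^{-2/r}$, while Theorem 4.1 gives a faster unconditional rate.

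The two results are compatible because the least favorable frontier in Theorem 4.3 is tailored to the configuration. For a frontier fixed before the firms are drawn, the errors along different chains partly cancel. Robins and Ritov (1997) describe a related cost of conditioning on the design.

## 5 Inference

The scale $\theta$ in Theorem 4.2 is unknown, but it cancels from ratios of order statistics. This is the device of Robson and Whitlock (1964) and Weissman (1981) for the endpoint of a univariate distribution. Let $D_{(1)}\ge D_{(2)}\ge\cdots$ be the ordered values of $D_{01},\dots,D_{0n}$, so that $D_{(1)}=\widehat\delta_{\rm CH}$.

**Theorem 5.1.** *Assume the conditions of Theorem 4.2. Fix $\alpha\in(0,1)$ and an integer $m\ge2$, and put $c_\alpha=(1-\alpha^{1/(m-1)})^{1/r}$. The interval*
$$\left[D_{(1)},\ D_{(1)}+\frac{c_\alpha}{1-c_\alpha}\big(D_{(1)}-D_{(m)}\big)\right]$$
*has length $O_p(n^{-2/r})$, and it contains $\delta_0$ with probability tending to $1-\alpha$.*

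*Proof.* Put $E_i=\delta_0-D_{(i)}\ge0$. The interval contains $\delta_0$ exactly when $E_1\le c_\alpha E_m$. By Theorem 4.2, the variables $\theta n^2E_i^r$, $i\le m$, converge jointly to the first $m$ arrival times of a unit-rate Poisson process. This gives the length. It also shows that $(E_1/E_m)^r$ has a $\mathrm{Beta}(1,m-1)$ limit. The coverage therefore tends to $1-(1-c_\alpha^r)^{m-1}=1-\alpha$. ∎

The interval needs one shortest-path computation and no estimate of a density or a curvature. Any fixed $m\ge2$ gives the correct limiting coverage.

## 6 Conclusions

Under the conditions of Section 3, exact prices lower the effective dimension of a directional distance problem by at most two. Three relative prices achieve the full gain, however many goods remain unpriced. With all prices exact and $r\ge3$, the revealed-preference bound gains one dimension on a curved frontier and permits simple inference. Averaging chained indices gains the second, up to a logarithm when $r=3$.

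The results have limits. A gain in rate requires price errors that vanish as $n$ grows, and Theorem 4.1 shows that no method avoids this. The index estimator needs bounds on those errors. The confidence interval requires exact prices for all goods, and we have not studied its finite-sample coverage. Adaptation to unknown $\sigma$ and $\beta$, and a limit distribution for the index estimator, remain open.

## A Appendix: Proofs of the Lower Bounds

### A.1 A Baseline Model

Choose $\bar\pi>0$ with $\bar\pi'd=1$, and put $\phi_0(z)=1-\bar\pi'Vz-\kappa|z|^2$ for a small constant $\kappa>0$. Call a function $\psi$ *admissible* if $|\nabla\psi|\le\kappa$ on $\mathcal B$ and $\nabla\psi$ is $\kappa$-Lipschitz there.

For admissible $\psi$, the function $\phi_0+\psi$ is concave and its graph has strictly positive normals in netput space. The closed convex free-disposal hull of this graph therefore satisfies Assumptions 3.1 and 3.2, with frontier $\phi_0+\psi$ on $\mathcal B$.

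Let the $\delta_i$ be standard exponential and independent of everything else. In the random design, let $Z_i$ be uniform on $\mathcal B$. Assumptions 3.3–3.5 then hold for $L\ge L_0$.

Shifting an exponential law by $t$ changes it by at most $|t|$ in total variation. Hence replacing each $U_i$ by $\phi_0(Z_i)-\delta_i$, with the prices unchanged, alters the law of the sample by at most
$$\sum_iE|\psi(Z_i)|. \tag{A.1}$$

We use Le Cam's argument. Suppose that two models, or two mixtures of models, have fixed values of $\delta_0$ that differ by $t$, and that the laws of their data are within $1/2$ in total variation. Then every estimator errs by at least $t/2$ with probability at least $1/4$ in one of the models involved.

### A.2 The Lower Bound in Theorem 4.3

Put $\psi_i=(t_*-\Lambda_i)_+$ for $0\le i\le n$. Then $|\psi_i-\psi_l|\le|z_i-z_l|^2$. Whitney's theorem gives a function $\psi$ with a $C$-Lipschitz gradient such that $\psi(z_i)=\psi_i$ and $\nabla\psi(z_i)=0$ for all $i$.

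For a small constant $\gamma\le1/2$, the function $\gamma\psi$ is admissible. The frontiers $\phi_0$ and $\phi_0+\gamma\psi$ give identical prices. By (A.1), the laws of the data are within $\gamma\sum_{i\ge1}\psi_i=\gamma$ in total variation. The values of $\delta_0$ differ by $\gamma t_*$. ∎

### A.3 Proof of Theorem 4.1(ii)

Let $\Phi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For a small constant $\gamma$, put
$$\psi(a,b)=\gamma\tau\,J(a)\,\Phi(|b|/\ell-1).$$
According as the maximum in (3.3) is attained by its first, second or third term, take
$$J(a)=1,\qquad J(a)=\Phi\Big(I^{-1}\int_\ell^{\max(\ell,|a|)}t^{1-j}dt\Big),\qquad\text{or}\qquad J(a)=\Phi(|a|/\rho-1).$$

Since $I\ge c\ell^{2-j}$, in each case $|\nabla J|\le C/\ell$ and $\|\nabla^2J\|\le C/\ell^2$. So $\psi$ is admissible for small $\gamma$. It equals $\gamma\tau$ on $\{|z|\le\ell\}$. By Lemma 4.1, the quantity (A.1) is at most $C\gamma$. It remains to make the laws of the prices close under $\phi_0$ and $\phi_0+\psi$.

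*First term.* Here $\nabla_a\psi=0$, so exact prices are the same under both frontiers.

*Third term.* Here $|\nabla_a\psi|\le C\gamma\tau/\rho\le\beta$. The prices $G_i=\nabla_a\phi_0(Z_i)$ thus satisfy Assumption 3.6 under both frontiers.

*Second term.* Here $\psi$ is supported in $\{|a|\le2\rho,\ |b|\le2\ell\}$, and
$$|\nabla_a\psi|\le C\gamma\tau(\ell+|a|)^{1-j}/I. \tag{A.2}$$
By Lemma 4.1, the square of this bound has integral over $\{|a|\le4\rho,\ |b|\le4\ell\}$ at most
$$C\gamma^2\tau^2\ell^{k-j}/I\le C\gamma^2s^2/n. \tag{A.3}$$
Let $X$ be symmetric and supported in $[-1,1]$, with a density that has finite Fisher information. The squared Hellinger distance between $X$ and $X+t$ is then at most $Ct^2$.

If $\sigma\ge h$, let $\epsilon_i$ have independent components distributed as $\kappa\sigma X$. By (A.3), the squared Hellinger distance between the two laws of $(Z_i,G_i)_{i\le n}$ is at most $Cn\sigma^{-2}\int|\nabla_a\psi|^2\le C\gamma^2$. This settles the case.

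If $\sigma<h$, then $s=h$. We use exact prices and let a random frontier play the role of the noise.

*The random frontier.* Put $h_0=\varepsilon h$ for a small constant $\varepsilon$. Let $M$ be the centered tensor-product quadratic B-spline, supported on $[-3/2,3/2]^k$. Its integer translates sum to one. For $\vartheta\in\{0,1\}$, take the frontier $\phi_0+S_\vartheta$, where
$$S_\vartheta(z)=\sum_{\nu\in\mathbb Z^k}\big[\vartheta\psi(h_0\nu)+\kappa_1h_0^2X_\nu\big]M(z/h_0-\nu).$$
Call a site $\nu$ *central* if $\nu\in\{-1,0,1\}^k$, and *outer* if $h_0\nu\notin3\mathcal W$. At central and outer sites, $X_\nu=0$. At all other sites, the $X_\nu$ are independent copies of $X$.

The first and second derivatives of a quadratic spline are averages of the corresponding difference quotients of its coefficients. Hence $S_\vartheta$ is admissible when $\kappa_1$ and $\gamma$ are small, uniformly in $\varepsilon$. For small $\varepsilon$, $S_\vartheta$ equals $\vartheta\gamma\tau$ near the origin. So $\nabla\phi(0)$ carries no information, and the values of $\delta_0$ differ by $\gamma\tau$. Since $h^2\le\tau$, the quantity (A.1) for $S_\vartheta$ is at most $C(\gamma+\varepsilon^2)$.

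*What the prices reveal.* Call $\nu$ *active* if $M(Z_i/h_0-\nu)>0$ for some $i$. Join two active sites when they differ by a unit step in one of the first $j$ coordinates. Call the connected components *clusters*.

Almost surely, adding a constant to all coefficients in a cluster leaves every $G_i$ unchanged. To see this, note that the sites activated by $Z_i$ form a box, and that each slice of this box with fixed $b$-index lies in a single cluster. Near $Z_i$, the change in the spline therefore depends only on $b$.

*Clusters are small.* Any $m$ sites include at least $m/3^k$ whose splines have disjoint open supports. Any $l$ given disjoint supports are all occupied with probability at most $(C\varepsilon^k)^l$. At most $C^m$ connected sets of $m$ sites contain a given site. For small $\varepsilon$, the cluster $\mathcal C$ of any given site thus satisfies
$$\Pr(|\mathcal C|\ge m)\le2^{-m}. \tag{A.4}$$
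A cluster containing both a central and an outer site has at least $c/\varepsilon$ sites. The probability that one exists tends to zero with $\varepsilon$. Exclude this event.

*Comparison of the two mixtures.* Choose a root $\nu^*$ in each cluster, taking a central or outer site whenever there is one. Under $\vartheta=1$, subtract $\psi(h_0\nu^*)$ from the coefficients in that cluster. The prices do not change. The active coefficients now differ from those under $\vartheta=0$ by the shifts $\psi(h_0\nu)-\psi(h_0\nu^*)$, which vanish at central and outer sites.

For a lattice edge $e$ in one of the first $j$ directions, let $\psi_e$ be the increment of $\psi(h_0\,\cdot)$ along it. Given the $Z_i$, the squared Hellinger distance between the two laws of the prices is at most
$$Ch_0^{-4}\sum_{\mathcal C}\sum_{\nu\in\mathcal C}\big[\psi(h_0\nu)-\psi(h_0\nu^*)\big]^2\le Ch_0^{-4}\sum_{\mathcal C}|\mathcal C|^2\sum_{e\subset\mathcal C}\psi_e^2.$$
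The inequality is Cauchy–Schwarz along a path to the root. By (A.4), the right side has expectation at most $Ch_0^{-4}\sum_e\psi_e^2$.

Because $h_0$ is small relative to $\ell$, the bound (A.2) varies by at most a constant factor over a lattice cell. Thus (A.3) gives
$$h_0^{-4}\sum_e\psi_e^2\le Ch_0^{-k-2}\gamma^2h^2/n=C\varepsilon^{-k-2}\gamma^2.$$
Choose $\varepsilon$ small and then $\gamma$ small. The two mixtures are then within $1/2$ in total variation, and Le Cam's argument completes the proof. ∎
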